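# Limits of second-order consensus with lightly damped gains and non-periodic sampled-data exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how long the inter-sampling intervals may be in the PD-type consensus protocol of Zareh, Dimarogonas, Franceschelli, Johansson and Seatzu. Double integrators on a connected undirected graph use their own state continuously, and the states of their neighbors at common non-periodic instants. The exact sampling margin is determined up to $o(d^4)$ as the damping $d=k_d/\sqrt{k_p}$ tends to zero. To this order, it lies below the margin for constant sampling by $d^4$ times a positive, nonconstant, periodic function of $1/d$. Hence no finite system of LMIs with polynomial, exponential or restricted analytic entries is necessary and sufficient, even for two agents.

A second result holds when the smallest eigenvalue of the weighted adjacency matrix is close enough to zero, as it is for large complete graphs and for almost all graphs. For uncountably many small $d$, with intervals bounded by the exact margin, every periodic sequence of intervals gives exponential rendezvous, but a sequence built from a Sturmian word prevents consensus.

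## I. Introduction

A mobile robot can measure its own position and speed almost continuously, but it hears from its neighbors only from time to time. Zareh *et al.* [1] proposed a PD-type consensus protocol for this situation. They gave linear matrix inequalities (LMIs) that are sufficient for consensus when the intervals between messages are bounded. In [2] they removed the need to know the whole spectrum of the graph. Both papers ask for an analytic description of the admissible parameters. Here we ask how far such conditions can be improved, and whether they can be made exact.

Exact conditions are known for time-invariant relatives of the problem. Cepeda-Gomez and Olgac [3] treated constant delays, and Yu *et al.* [4] treated position data sampled with a constant period. For non-periodic sampling, the methods of Fridman [5] and Seuret [6] give sufficient conditions. So do the later consensus results of Xiao *et al.* [7] and Sevim and Goren-Sumer [8], which concern other protocols. It is well known that varying the interval can destabilize a loop; see the survey [9].

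The closest negative results concern switched systems. Kozyakin [10] showed that absolute stability of desynchronized systems has no semialgebraic criterion. Bousch and Mairesse [12] disproved the finiteness conjecture of Lagarias and Wang [11] with pairs of matrices whose fastest growing products are Sturmian and not periodic. Further examples are in [13]–[15], and Morris [16] showed that periodic stability does not imply stability in continuous time. These works choose the matrices to produce the effect. In our problem the protocol imposes them. They form a curve that accumulates at the identity, and the intervals used by a worst-case sequence have to be found.

We prove three results for small damping.

1. For every connected graph we find the sampling margin up to $o(d^4)$. It is strictly smaller than the margin for constant sampling, and the difference oscillates (Theorem 7).
2. For every connected graph, no criterion definable in an o-minimal structure is exact. This covers the LMIs of [1], [2] and any refinement of fixed size with entries of the kind listed in Section II (Corollary 8).
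3. If the smallest eigenvalue of the graph is close enough to zero, there are uncountably many gains for which, at the margin, all periodic sampling sequences give consensus and a non-periodic one does not (Theorem 11).

The proofs reduce the dynamics to a problem of partitioning the real line. They borrow three ideas: the sub-actions of ergodic optimization [17], the exchange argument of Aubry–Mather theory [18], and the continuous variation of an extremal frequency [12], [14].

Section II collects notation and quoted facts, and Section III defines the margins. Section IV contains the results and their proofs. Examples follow in Section V and open questions in Section VI.

## II. Notation and Preliminaries

Let $\mathcal G$ be a connected undirected graph without self loops on $n\ge2$ nodes, with neighbor sets $\mathcal N_i$. Its weighted adjacency matrix $W_d$ has entries $1/|\mathcal N_i|$ for $j\in\mathcal N_i$ and zero elsewhere. It is diagonalizable, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$ [1]. Since its trace is zero, $\lambda_n<0$.

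We write $\{h\}$ for the fractional part of $h$, and $\langle h\rangle=\{h\}(1-\{h\})$. This function is even and satisfies
$$\langle h\rangle\le|h|,\qquad \langle h+h'\rangle\le\langle h\rangle+\langle h'\rangle. \tag{1}$$
The second inequality follows from concavity when $\{h\}+\{h'\}\le1$. The other case reduces to this one by changing both signs.

A binary sequence is *Sturmian of slope* $\omega$ if any two blocks of equal length have sums differing by at most one, and the frequency $\omega$ of ones is irrational [19].

We use the following facts.

- **O-minimality.** A function on $(0,d_0)$ that is definable in an o-minimal expansion of the real field has a limit in $[-\infty,\infty]$ at $0$ [20]. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [21]. Its definable sets are those described by finite formulas with real quantifiers, polynomials, the exponential, and analytic functions restricted to compact boxes.
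- **Poincaré–Miranda theorem** [22]. Let two functions be continuous on a rectangle. If the first has opposite signs on one pair of opposite sides, and the second on the other pair, then they have a common zero.

## III. Problem Statement

For $t\in[t_k,t_{k+1})$ and gains $k_p,k_d>0$, the protocol of [1] is
$$\dot x_i=v_i,\qquad \dot v_i=\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\big(k_px_j(t_k)+k_dv_j(t_k)\big)-k_px_i-k_dv_i. \tag{2}$$
We measure time in units of $1/\sqrt{k_p}$, so the gains become $1$ and $d=k_d/\sqrt{k_p}$.

The sequence $T_k=t_{k+1}-t_k$ is *$\tau$-admissible* if $0<T_k\le\tau$ and $\sum T_k=\infty$. It is *periodic* if $T_{k+j}=T_k$ for some $j\ge1$ and all $k$. It *gives consensus* if $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$ and all initial states. It *gives exponential rendezvous* if the positions always converge exponentially to a common constant and the velocities to zero.

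We compare two margins:
$$\tau^*(d)=\sup\{\tau:\text{ every $\tau$-admissible sequence gives consensus}\},$$
$$\tau_c(d)=\sup\{\tau:\text{ every constant $\tau$-admissible sequence gives consensus}\}.$$
No sufficient condition of the kind given in [1] can certify a bound above $\tau^*$.

The graph enters our formulas through the constants
$$\mu=1-\lambda_n,\qquad \kappa=-\frac{\lambda_n}{\mu}\in\Big(0,\frac12\Big],\qquad \varepsilon=\frac\kappa4,\qquad c_0=\frac{32\mu^{3/2}}{\pi\kappa^4},\qquad L_0(d)=\frac{\pi\kappa}{2\sqrt\mu\,d}.$$
Unless stated otherwise, the graph is fixed and asymptotic notation refers to $d\to0$.

## IV. Convergence properties

We first isolate the critical mode and describe its worst-case sampling. We then compute the margin, and finally compare periodic with non-periodic sequences.

### A. Stability analysis

As in [1], diagonalizing $W_d$ gives one equation for each eigenvalue $\lambda$:
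$$\ddot z+d\dot z+z=\lambda\big(z(t_k)+d\dot z(t_k)\big).$$
Consensus holds exactly when all modes with $\lambda<1$ tend to zero at the sampling instants.

Let $g$ solve $g''+dg'+g=0$ with $g(0)=0$ and $g'(0)=1$. Put $F(T)=\int_0^Tg$, $E(T)=1-e^{-dT}$ and $\mu_\lambda=1-\lambda$. Between samples, $\dot z$ solves the same equation as $g$. Hence an interval of length $T$ multiplies $y=(\sqrt{\mu_\lambda}(z+d\dot z),\dot z)^T$ by
$$\Phi(T)=\begin{bmatrix}\lambda+\mu_\lambda g'&\sqrt{\mu_\lambda}\,g\\-\sqrt{\mu_\lambda}\,g&1-F\end{bmatrix},\qquad D(T):=\det\Phi(T)=1-\lambda F-\mu_\lambda E. \tag{3}$$
For $T\le\tau$ and $d=O(\tau)$, with $\tau$ small,
$$g=T\big(1+O(\tau^2)\big),\quad F=\frac{T^2}2\Big(1-\frac{dT}3-\frac{T^2}{12}+O(\tau^4)\Big),\quad E=dT\Big(1-\frac{dT}2+O(\tau^4)\Big). \tag{4}$$

Let
$$\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad J=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad S=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
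Then $\Phi=\phi_0I+\phi_1\Omega+\phi_2J$, where $\phi_1=\sqrt{\mu_\lambda}\,g$, $\phi_2=(\lambda F-\mu_\lambda dg)/2$ and $\phi_0=1-F+\phi_2$. For $\lambda<1$ define $\psi$ by
$$\tanh\psi=\frac{\lambda r-\mu_\lambda d}{2\sqrt{\mu_\lambda}},\qquad r=\begin{cases}F(\tau)/g(\tau),&\lambda<0,\\0,&\lambda\ge0.\end{cases}$$
Set $\tilde y=e^{\psi S/2}y$ and $\eta=\tilde y_1-\mathrm i\tilde y_2$. The matrix $S$ anticommutes with $\Omega$ and $J$, and $S\Omega=-J$, $SJ=-\Omega$. One interval therefore acts as
$$\eta^+=\alpha\eta+\beta\bar\eta,\qquad \alpha=\phi_0+\mathrm i(\phi_1\cosh\psi-\phi_2\sinh\psi),\qquad \beta=\frac\lambda2(F-rg)\cosh\psi, \tag{5}$$
with $|\alpha|^2-\beta^2=D$.

**Lemma 1.** For small $d$,
$$\tau_c(d)=\frac{2d}\kappa+\frac{2(1-\kappa)}{3\kappa^3}d^3+O(d^5). \tag{6}$$
The mode $\lambda_n$ has $D(\tau_c)=1$, and $0<D(T)<1$ for $0<T<\tau_c$. Every mode with $\lambda_n<\lambda<1$ decays exponentially under every $\tau_c$-admissible sequence.

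*Proof:* Take $\lambda=\lambda_n$ and $0<T\le3d/\kappa$. Since $|\phi_2|<\phi_1$, the eigenvalues of $\Phi(T)$ are not real, and their modulus is $\sqrt D$. Also $D-1=\mu(\kappa F-E)$. The function $(\kappa F-E)/T$ starts at $-d$ and has derivative $\kappa/2+O(d^2)$. It thus has a single root $\tau$ in this range, and (4) gives the expansion (6) for that root.

Use this $\tau$ in (5) for a mode $\lambda\in(\lambda_n,1)$, and let $\lambda^-=\max(-\lambda,0)$. By (4), the norm of the map (5) is
$$\sqrt{D+\beta^2}+|\beta|=1-\frac T4\big(2\mu_\lambda d-\lambda^-\tau\big)+O(T\tau^3).$$
Since $\lambda^-/\mu_\lambda<\kappa$, this is at most $1-cdT$ for some $c>0$. These modes therefore decay exponentially, and the root equals $\tau_c$. $\square$

From now on $\lambda=\lambda_n$ and
$$\tau=\tau_c(d)-p\,c_0d^4,\qquad 0\le p\le1. \tag{7}$$
All estimates are uniform in $p$. Because $\beta(\tau)=0$, an interval of maximal length rotates $\eta$ by a fixed angle $\delta$ and scales it by $\sqrt{D(\tau)}$. At $T=\tau$ we have $\tan\delta=(\phi_1^2-\phi_2^2)^{1/2}/\phi_0$, so $\delta=\sqrt\mu\,\tau(1+O(d^2))$. Together with the derivative found in Lemma 1, this gives
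$$L:=\frac\pi\delta=L_0(d)+O(d),\qquad \sigma:=-\frac{\pi\ln D(\tau)}{\kappa\delta^5}=p\big(1+O(d^2)\big). \tag{8}$$

We call $(\arg\eta)/\delta$, lifted to $\mathbb R$, the *phase*. A half turn has phase length $L$. The letters $s,t$ now denote phases, and a step from $s$ to $t$ has length $h=t-s$ and midpoint $m=(s+t)/2$. Put
$$q(h)=\varepsilon^2+\frac{(1-4\varepsilon)(1+h)}{12}.$$
On $[0,1]$ we have $0<q\le1/6$.

**Lemma 2.** Let $d$ be small. As $T$ runs over $[0,\tau]$, the phase $t$ reached from $s$ increases strictly from $s$ to $s+1$, and $h=(1+O(d))T/\tau$. Moreover,
$$\ln\frac{|\eta^+|}{|\eta|}=\frac{\kappa\delta^4}2\Big(H(s,t)-\frac{\sigma h}L\Big),\qquad H(s,t)=h(1-h)Z(m,h), \tag{9}$$
$$Z(m,h)=q(h)-(1+R_1)\frac{\sin^2\delta m}{\delta^2}+R_2. \tag{10}$$
The functions $R_1,R_2$ are $L$-periodic in $m$ and are uniformly $O(d)$, together with their first two derivatives. The function $H$ and its derivatives depend continuously on $(d,p)$.

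*Proof:* See Appendix A. $\square$

Steps of length one thus have $H=0$. A shorter step has $H>0$ only near a multiple of $L$, that is, near a turning point of the oscillation. On bounded sets, $H$ converges in $C^2$ to the polynomial
$$H_0(s,t)=h(1-h)\big(q(h)-m^2\big),$$
which is invariant under the reflection $(s,t)\mapsto(-t,-s)$.

Let $K=-\partial_1\partial_2H$. Using $-\partial_1\partial_2=\partial_h^2-\frac14\partial_m^2$, we find that its limit is
$$K_0(s,t)=2(s+\varepsilon)(t-\varepsilon). \tag{11}$$
Integrating (11) gives the polynomial identity
$$H_0(s,x)+H_0(x,t)=H_0(s,t)-\tfrac12\big[(x+\varepsilon)^2-(s+\varepsilon)^2\big]\big[(t-\varepsilon)^2-(x-\varepsilon)^2\big]. \tag{12}$$

Since intervals may be arbitrarily short, we allow sampling phases to accumulate. A *schedule* is a closed set $X\subset\mathbb R$ that meets every closed interval of length one. A *pattern* is a nonempty compact set whose gaps have length at most one. Here a *gap* is a bounded component of the complement, and a *unit gap* is one of length one.

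With $v_X=\max(X\cap(-\infty,v])$, define the *gain*
$$\mathcal H(X;s,t)=\int_s^t\partial_2H(v_X,v)\,dv.$$
For $s,t\in X$, this is the sum of $H$ over the gaps in $[s,t]$, plus $\int_{X\cap[s,t]}Z(v,0)\,dv$. For a pattern $Y$ we write $\mathcal H(Y)$ for the gain between its endpoints.

The set of schedules is compact under local Hausdorff convergence, and the gain is continuous. Indeed, if $X_j\to X$, then $v_{X_j}\to v_X$ except possibly at the countably many right endpoints of gaps of $X$. The same holds for patterns in a fixed compact interval.

If $s,t\in X$ and $0<t-s\le1$, deleting all points strictly between them changes the gain by
$$H(s,t)-\mathcal H(X;s,t)=\iint_{\substack{s<u<v<t\\X\cap(u,v)\ne\emptyset}}K(u,v)\,du\,dv. \tag{13}$$

Let $M_k=\max_X\mathcal H(X;0,kL)$, and let $\Gamma=\lim M_k/k$ be the largest mean gain per half turn. A *potential* is a continuous function $U$ such that
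$$U(t+L)=U(t)+\Gamma,\qquad \mathcal H(Y)\le U(\max Y)-U(\min Y)\quad\text{for every pattern }Y.$$
For $s<t$ in $X$, the *deficit* $U(t)-U(s)-\mathcal H(X;s,t)$ is nonnegative and additive. A schedule is *$U$-extremal* if all its deficits vanish, and *extremal* if this holds for some potential. The gain of an extremal schedule cannot be increased by changing it between two of its points.

**Lemma 3.** The limit $\Gamma$ exists and is continuous in $(d,p)$. There is a potential with Lipschitz constant $\sup|\partial_2H|$, and every potential has an extremal schedule. If $\Gamma<\sigma$, every $\tau$-admissible sequence gives consensus. If $\Gamma>\sigma$, some $\tau$-admissible sequence does not.

*Proof:* Let $C=2\sup|\partial_2H|$. Two schedules can be joined at a multiple of $L$ by adding that point, which changes the integrand on an interval of length at most one. Hence
$$M_j+M_k-C\le M_{j+k}\le M_j+M_k.$$
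So $\Gamma$ exists and $k\Gamma\le M_k\le k\Gamma+C$. Each $M_k$ is continuous in the parameters, and therefore so is $\Gamma$.

Define
$$U(t)=\limsup_{k\to\infty}\Big(\max_X\mathcal H(X;-kL,t)-k\Gamma\Big).$$
This function is finite, has the stated Lipschitz constant, and satisfies $U(t+L)=U(t)+\Gamma$. Attaching a pattern $Y$ to an arbitrary schedule cut at $\min Y$ proves the potential inequality.

For any potential, a schedule attaining $M_k$ has total deficit in $[0,kL]$ bounded independently of $k$. Some subinterval of length of order $\sqrt k$ then has deficit $O(1/\sqrt k)$. Center these subintervals by translations in $L\mathbb Z$ and take a limit. The result is extremal.

The phases $s_k$ of a nonzero trajectory tend to infinity by Lemma 2. If $X$ is the set of these phases, (9) gives
$$\ln\frac{|\eta_k|}{|\eta_0|}=\frac{\kappa\delta^4}2\Big(\mathcal H(X;s_0,s_k)-\sigma\frac{s_k-s_0}L\Big). \tag{14}$$
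For $\Gamma<\sigma$ this tends to $-\infty$, and Lemma 1 handles the other modes. For $\Gamma>\sigma$, continuity of the gain gives a locally finite schedule with $\mathcal H(X;0,kL)>k\sigma+C$ for some $k$. Repeating this piece periodically yields an admissible sequence with an unbounded trajectory. $\square$

The next lemma shows that worst-case sampling uses maximal intervals except near the turning points.

**Lemma 4.** For small $d$, every extremal schedule $X$ contains points $s\in[1,3]$ and $t\in[L-3,L-1]$ such that $X\cap[s,t]=\{s,s+1,\dots,t\}$. The same holds for each translate $X-iL$, $i\in\mathbb Z$.

*Proof:* By (11), $K>0$ when both arguments lie in $[1/2,5]$. By (13), no three points of $X\cap[1/2,5]$ lie in an interval of length one. This set is therefore finite.

Take $x\in X\cap[2,3]$, with neighbors $x^-$ and $x^+$. By (12), the second derivative of $H_0(x^-,x)+H_0(x,x^+)$ in $x$ is
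$$\big[(x+\varepsilon)^2-(x^-+\varepsilon)^2\big]-\big[(x^+-\varepsilon)^2-(x-\varepsilon)^2\big]+4(x^2-\varepsilon^2)\ \ge\ 4x^2-2x-\tfrac{17}{16}\ >\ 10.$$
So $x$ is not a local maximum of the corresponding sum for $H$, and one of its adjacent gaps must be a unit gap. This gives a gap $(s,s+1)$ with $s\in[1,3]$. By reflection there is a gap $(t-1,t)$ with $L-t\in[1,3]$.

Assume $s\le L-t$, the other case being symmetric. Let $V$ be the measure of $X\cap[s,t]$ plus the sum of $h(1-h)$ over its gaps. All contributions to $V$ come from $[s+1,t-1]$, so (10) gives
$$\mathcal H(X;s,t)\le-\big((s+1)^2-\tfrac16-o(1)\big)V.$$
Compare this with one gap of length $\{t-s\}$ followed by unit gaps. By (1), $\langle t-s\rangle\le V$. The gain of this competitor is therefore at least $-((s+\frac12)^2+o(1))V$. Extremality forces $V=0$, which is the claim. $\square$

We call $Y_i=(X-iL)\cap[-4,4]$ the *windows* of $X$. In an extremal schedule they carry all the gain, and consecutive windows are joined by unit gaps.

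### B. The sampling margin

Let $\mathcal H_0$ be the gain defined by $H_0$. A *$\rho$-chain* is a sequence of patterns $Y_i\subset[-4,4]$ with
$$\max Y_i-\min Y_{i+1}\equiv\rho\pmod1.$$
Define
$$\Psi_k(\rho)=\max_{\rho\text{-chains}}\frac1k\sum_{i=1}^k\mathcal H_0(Y_i),\qquad \Psi(\rho)=\lim_k\Psi_k(\rho)=\inf_k\Psi_k(\rho). \tag{15}$$
The maximum exists by compactness and the limit by subadditivity. The function $\Psi$ has period one and depends only on $\lambda_n$.

**Lemma 5.** The function $\Psi$ is continuous, and $\Gamma=\Psi(L_0(d))+o(1)$ uniformly in $p$.

*Proof:* Consider any sequence of parameters with $d\to0$ and $L\to\rho$ modulo one. We show that $\Gamma\to\Psi(\rho)$.

The windows of an extremal schedule form an $L$-chain with mean gain $\Gamma$. For fixed $k$, some $k$ consecutive windows have mean gain at least $\Gamma-1/k$. Every limit of these windows is a $\rho$-chain. Hence $\limsup\Gamma\le\Psi_k(\rho)+1/k$.

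Conversely, place the patterns of a chain attaining $\Psi_k(\rho)$ at consecutive multiples of $L$, and repeat the arrangement periodically. Join each pattern to the next by at most one short gap followed by unit gaps. Inside the chain, the distance to be bridged tends to zero modulo one, so a joint costs $o(1)$. The joint that closes the period costs $O(1)$. Hence $\liminf\Gamma\ge\Psi_k(\rho)-O(1/k)$. Now let $k\to\infty$.

Every $\rho$ arises from such a sequence of parameters, so a diagonal argument shows that $\Psi$ is continuous. Compactness of $\mathbb R/\mathbb Z$ and (8) then give the uniform statement. $\square$

**Lemma 6.** For every $\lambda_n\in[-1,0)$, the function $\Psi$ is nonconstant and $0<\Psi\le1/3$.

*Proof:* For $0<\rho<1$, repeating the pattern with points $\pm\rho/2$ gives $\Psi(\rho)\ge\rho(1-\rho)q(\rho)>0$. Repeating the pattern with points $0,\pm\frac12$ gives $\Psi(0)\ge\frac12(\frac14-\varepsilon)^2>0$. Positive contributions to $\mathcal H_0$ come only from $[-1,1]$ and are at most $1/6$ per unit length. Thus $\Psi\le1/3$.

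Let $M>0$ be the maximum of $\mathcal H_0$ over patterns in $[-4,4]$. Repeating a maximizer $Y$ shows that $\Psi(\max Y-\min Y)=M$. We claim that every maximizer satisfies
$$\max Y\in[0.23,\,0.61]+\mathbb Z. \tag{16}$$
Remove any unit gaps from the right end of $Y$, and let $t$ be the new maximum.

If $t\le-\sqrt{q(0)}$, then $m^2\ge q(0)+h\sqrt{q(0)}\ge q(h)$ throughout $Y$, which contradicts $M>0$. If $|t|<\sqrt{q(0)}$, appending a very short gap increases the gain. Hence $t\ge\sqrt{q(0)}\ge\sqrt{11/192}>0.23$.

Suppose $t>0.61$. A step with $0\le h\le1/2$ that ends beyond $0.61$ has $m^2>0.36^2>1/8\ge q(h)$. So if $t$ is an accumulation point of $Y$, or if the last gap has $h\le1/2$, truncating $Y$ increases the gain. The last gap therefore has $1/2<h<1$. It also has $q(h)\ge m^2$, since otherwise it could be removed. Now $m>0.11>q'$, so
$$\partial_2H_0=(1-2h)\big(q(h)-m^2\big)+h(1-h)(q'-m)<0.$$
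Decreasing $t$ increases the gain, and this contradiction proves (16).

By reflection, $-\min Y$ lies in the same set. Two maximizers can thus be consecutive in a $\rho$-chain only if $\rho\in[0.46,1.22]+\mathbb Z$. This excludes $\rho=1/3$, so $\Psi(1/3)\le\Psi_2(1/3)<M$. $\square$

**Theorem 7.** For every connected undirected graph with $n\ge2$, as $d\to0$,
$$\tau^*(d)=\frac{2d}\kappa+\frac{2(1-\kappa)}{3\kappa^3}d^3-c_0\,d^4\,\Psi\Big(\frac{\pi\kappa}{2\sqrt\mu\,d}\Big)+o(d^4),$$
where $\Psi$ is the continuous, positive, nonconstant function of period one defined in (15). In particular, $\tau^*(d)<\tau_c(d)$ for all small $d$.

*Proof:* Fix a small $c>0$. By Lemma 6, both values $p=\Psi(L_0(d))\pm c$ lie in $[0,1]$. For small $d$, (8) and Lemma 5 give $\Gamma<\sigma$ at the larger value and $\Gamma>\sigma$ at the smaller one. By Lemma 3, $\tau^*$ lies between the two corresponding bounds (7). Since $c$ is arbitrary, (6) gives the result. $\square$

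**Corollary 8.** Fix a connected undirected graph with $n\ge2$. Let $\hat\tau(d)\le\tau^*(d)$ be definable on some interval $(0,d_0)$ in an o-minimal expansion of the real field. Then
$$\limsup_{d\to0}\frac{\tau^*(d)-\hat\tau(d)}{d^4}\ge c_0(\max\Psi-\min\Psi)>0.$$
In particular, $\tau^*$ is not definable in any such structure.

*Proof:* Let $P(d)$ be the cubic polynomial in (6). The definable function $(P-\hat\tau)/(c_0d^4)$ has a limit at zero, possibly infinite. By Theorem 7, this limit is at least $\max\Psi$. Now let $d\to0$ through values at which $\Psi(L_0(d))=\min\Psi$. $\square$

Feasibility of a finite system of matrix inequalities is definable in $\mathbb R_{\mathrm{an},\exp}$ whenever its entries are. So is the largest bound that the system certifies. The corollary therefore applies to the LMIs of [1] and [2]. It also applies to the search for a Lyapunov function common to all $\Phi(T)$, $0<T\le\tau$, among polynomials of bounded degree or among polytopic norms with a bounded number of faces.

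### C. Consensus under periodic and non-periodic sampling

For an integer $N$, let $\mathcal R_N$ be the rectangle of parameters $(d,p)$ with
$$\rho:=L_0(d)-N\in\big[\tfrac15,\tfrac14\big],\qquad p\in[0,1].$$
We show that, for small $\varepsilon$, a worst-case half turn contains either $N$ or $N-1$ maximal intervals.

**Lemma 9.** There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$, $N\ge N_0(\varepsilon)$ and parameters in $\mathcal R_N$. Each window $Y_i$ of an extremal schedule consists of the points
$$-b_i-3,\ \dots,\ -b_i,\quad \xi_i,\quad a_i,\ \dots,\ a_i+3,$$
where the dots stand for unit steps, $|\xi_i|\le0.99\varepsilon$ and $a_i,b_i\in[0.09,0.64]$. The numbers
$$w_i=a_i+b_{i+1}-(L-N)$$
are $0$ or $1$. They all equal $1$ on the side $\rho=1/5$, and they all equal $0$ on the side $\rho=1/4$.

*Proof:* Choose $N_0(\varepsilon)$ so that Lemma 4 applies and $|L-L_0|\le\varepsilon$, and so that $H$ and $Z$ are within $\varepsilon^2$ of their limits in $C^2$ for phases in $[-5,5]$. In this proof, $o(1)$ and $O(\cdot)$ refer to $\varepsilon\to0$ and are uniform in all other data.

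*Step 1: the problem with $\varepsilon=0$.* Let $H_*$ be $H_0$ at $\varepsilon=0$, with gain $\mathcal H_*$. Let $\gamma$ be the extension with period one of
$$H_*(0,a)=\frac a{12}-\frac{a^3}3+\frac{a^4}4,\qquad 0\le a\le1.$$
It has Lipschitz constant $1/12$. Put $\Theta(t)=\operatorname{sgn}(t)\gamma(|t|)$. We claim that, for $0<t-s\le1$,
$$H_*(s,t)\le\Theta(t)-\Theta(s), \tag{17}$$
with equality exactly when $st=0$, or when $h=1$ and $st>0$. Equality in these cases is immediate. Up to reflection, three cases remain.

- If $s<0<t$, the two sides differ by $s^2t^2/2$, by (12).
- If $0<s<t\le1$, they differ by $s^2(t^2-s^2)/2$, again by (12).
- If $t>1$ and $\bar h=1-h>0$, then $m>(1+\bar h)/2$. Hence
$$-H_*(s,t)>\frac{h\bar h(1+7\bar h)}{12}\ge\frac{\min(h,\bar h)}{12}\ge|\gamma(t)-\gamma(s)|.$$

In addition, $\partial_2H_*(v,v)=1/12-v^2<\Theta'(v)$ almost everywhere. Therefore a pattern $Y\subset[-4,4]$ with $\min Y\le-3$ and $\max Y\ge3$ satisfies
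$$\mathcal H_*(Y)=\gamma(-\min Y)+\gamma(\max Y)-\Delta(Y), \tag{18}$$
where $\Delta\ge0$ is continuous. It vanishes exactly when $Y$ is finite, contains $0$, and has only unit gaps apart from the two gaps adjacent to $0$.

Next we maximize $B_\rho(a)=\gamma(a)+\gamma(\rho-a)$. Take $a\in[0,1)$ and $b=\{\rho-a\}$. Then $l=a+b$ is $\rho$ or $1+\rho$, and $x=a-b$ satisfies $|x|\le\min(l,2-l)$. Expanding gives
$$12B_\rho(a)=l-l^3+\tfrac38l^4-\tfrac38x^2\big(8l-6l^2-x^2\big).$$
For $l=\rho$, the last bracket is at least $8l-7l^2>0$. For $l=1+\rho\in[6/5,5/4]$, it is at least $-7l^2+12l-4\ge1/16$. So the only possible maximizers are $\rho/2$ and $(1+\rho)/2$. Their values satisfy
$$B_\rho\Big(\frac{1+\rho}2\Big)-B_\rho\Big(\frac\rho2\Big)=\frac{1-4\rho-2\rho^2+4\rho^3}{32}, \tag{19}$$
which is positive at $\rho=1/5$ and negative at $\rho=1/4$.

*Step 2: the approximate shape of a window.* Consider the part of an extremal schedule from the first point of window $i$ to the last point of window $i+1$. Compare it with a pattern that has the same endpoints, contains $iL$ and $(i+1)L$, and has unit gaps except next to these two points. Choose the gap after $iL$ to maximize $B_\rho$. Extremality and (18) give
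$$\Delta(Y_i)+\Delta(Y_{i+1})+\big(\max B_\rho-B_\rho(\max Y_i)\big)=o(1).$$
All three terms are nonnegative. By compactness, $Y_i$ is within Hausdorff distance $o(1)$ of the set of points
$$-b_i^0-3,\ \dots,\ -b_i^0,\quad 0,\quad a_i^0,\ \dots,\ a_i^0+3,$$
where $a_i^0=b_{i+1}^0$ is $\rho/2$ or $(1+\rho)/2$. These values lie in $[0.1,0.625]$. By (19), only the larger occurs at $\rho=1/5$, and only the smaller at $\rho=1/4$. Each window thus consists of nine small clusters. We now drop the index $i$.

*Step 3: the clusters away from zero.* Let $\xi$ be the last point of the cluster at $0$, and let $a'\le a$ be the extreme points of the cluster at $a^0$. By (11) and (13), deleting all points in $(\xi,a)$ adds $(a-a')((a^0)^3+o(1))$ to the gain. Hence $a'=a$.

Let $y=\max Y$, and define $V$ on $[a,y]$ as in Lemma 4. Every contribution to $V$ has $m\ge0.6-o(1)$, where $Z\le1/6-0.36+o(1)<-1/6$. The gain on $[a,y]$ is thus at most $-V/6$.

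Put $\tilde a=y-3$. Then $\tilde a-a=o(1)$, and (1) gives $|\tilde a-a|\le(1+o(1))V$. Replace the points after $\xi$ by $\tilde a,\tilde a+1,\tilde a+2,y$. This loses at most $(1/12+o(1))V$ on the first gap and gains at least $V/6$ on the rest. Hence $V=0$. The clusters to the left of zero are treated by reflection.

*Step 4: the cluster at zero.* Suppose it contains two nonnegative points, and let $\xi'$ be its first nonnegative point. Delete all points in $(\xi',a)$. In (13), for each $u\in(\xi',\xi)$, the integral over $v$ equals
$$(u+\varepsilon)\big((a^0)^2+o(1)\big)+O(\varepsilon^2)>0.$$
This contradicts extremality. By reflection, the cluster also has at most one nonpositive point.

Suppose it has exactly two points $\xi'<\xi$. By reflection we may assume that their midpoint $\bar\xi$ is nonnegative. Deleting $\xi$ then adds
$$(\xi-\xi')\Big[(\bar\xi+\varepsilon)\big((a^0)^2+o(1)\big)+O(\varepsilon^2)\Big]>0$$
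to the gain. So the cluster is a single point $\xi$.

This point can move in both directions, so it is a stationary point of $H(-b,\xi)+H(\xi,a)$. Put $P=(b-\varepsilon)^2-(\xi+\varepsilon)^2$ and $Q=(a-\varepsilon)^2-(\xi-\varepsilon)^2$. Both lie in $[1/200,1/2]$. By (12),
$$\xi=\varepsilon\,\frac{P-Q}{P+Q}+O(\varepsilon^2),\qquad\text{so}\qquad |\xi|\le\tfrac{99}{101}\varepsilon+O(\varepsilon^2)\le0.99\varepsilon.$$

Finally, $w_i$ is an integer by Lemma 4, and $w_i=2a_i^0-\rho+o(1)$. The statements about $w_i$ follow from Step 2. $\square$

Decreasing $\varepsilon_0$ if necessary, (11) gives
$$K>0\quad\text{on }[-0.64,-0.09]\times I_\varepsilon\ \text{ and on }\ I_\varepsilon\times[0.09,0.64],\qquad I_\varepsilon=[-0.99\varepsilon,\,0.99\varepsilon]. \tag{20}$$
This sign determines the order in which the two kinds of half turn occur.

**Lemma 10.** Under the assumptions of Lemma 9, the sums of any two blocks of equal length in $(w_i)$ differ by at most one. There is a continuous function $\omega$ on $\mathcal R_N$ such that every extremal schedule satisfies
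$$|w_i+\dots+w_{i+k-1}-k\omega|\le1\qquad\text{for all }i\in\mathbb Z,\ k\ge1. \tag{21}$$

*Proof:* Let $X$ and $X'$ be extremal for the same potential $U$, and mark the data of $X'$ by primes. We first show that
$$b_i<b_i'\quad\Longrightarrow\quad a_i>a_i'. \tag{22}$$
Translate so that $i=0$. Let $(s,t)$ and $(s',t')$ be either the gaps $(-b_0,\xi_0)$ and $(-b_0',\xi_0')$, or the gaps $(\xi_0,a_0)$ and $(\xi_0',a_0')$. The steps from $s$ to $t'$ and from $s'$ to $t$ also have lengths in $(0,1)$. The potential inequality gives
$$0\le H(s,t)+H(s',t')-H(s,t')-H(s',t)=-\int_s^{s'}\!\!\int_t^{t'}K(u,v)\,dv\,du.$$
By (20), $(s'-s)(t'-t)\le0$.

Suppose $s\ne s'$ but $t=t'$. The schedule that follows $X'$ up to $t$ and $X$ afterwards is then also $U$-extremal. In $X$, the point $t$ starts a possibly empty run of unit gaps. This run ends at a point $\hat t$ and is followed by a shorter gap $(\hat t,t^+)$. In both schedules the run can be translated slightly in either direction, and its own gain stays zero. Stationarity gives
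$$\partial_2H(s,t)=-\partial_1H(\hat t,t^+)=\partial_2H(s',t),$$
which contradicts (20). So $s\ne s'$ implies $(s'-s)(t'-t)<0$. Applying this to the two pairs of gaps in turn proves (22).

Put $\Sigma_k=\sum_{j=0}^{k-1}(w_j-w_j')$. We claim that $a_k-a_k'+\Sigma_k<1$ for all $k\ge0$. This is clear for $k=0$. If it holds for $k$, the definition of $w_k$ gives
$$b_{k+1}'-b_{k+1}+\Sigma_{k+1}=a_k-a_k'+\Sigma_k<1.$$
So either $\Sigma_{k+1}\le0$, or $\Sigma_{k+1}=1$ and $b_{k+1}'<b_{k+1}$. In the second case (22) gives $a_{k+1}<a_{k+1}'$. In both cases the claim holds for $k+1$, and $\Sigma_{k+1}\le1$.

We may translate $X$ and $X'$ independently by multiples of $L$. Hence all sums of $k$ consecutive terms, over all $U$-extremal schedules, differ by at most one. The largest such sum is subadditive in $k$ and the smallest is superadditive. This gives (21) for a number $\omega$ that might depend on $U$.

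Let $X$ be extremal for another potential $U'$. Its $U$-deficits are bounded, since $U-U'$ is periodic. By additivity they tend to zero far to the right. Any limit of $X-iL$ as $i\to\infty$ is therefore extremal for both potentials. Thus $\omega$ does not depend on $U$.

For continuity, take a convergent sequence of parameters in $\mathcal R_N$. The potentials of Lemma 3, normalized by $U(0)=0$, are uniformly Lipschitz. Any subsequence has a further subsequence along which these potentials, and chosen extremal schedules, converge. The limits are a potential and an extremal schedule for the limiting parameter. Each integer $w_j$ is eventually constant along this subsequence. By (21), the values of $\omega$ are eventually within $2/k$ of the value at the limit, for every $k$. $\square$

We can now prove the second main result.

**Theorem 11.** There is an absolute constant $\ell_0>0$ with the following property. Let $\mathcal G$ be a connected undirected graph with $\lambda_n\ge-\ell_0$. For every sufficiently large integer $N$ and every irrational $\omega_0\in(0,1)$, there is a gain $d$ with $L_0(d)\in[N+\frac15,N+\frac14]$ such that, for $\tau=\tau^*(d)$:

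(a) every periodic $\tau$-admissible sequence gives exponential rendezvous;

(b) there is a $\tau$-admissible sequence under which consensus fails for all initial states outside a proper linear subspace.

The sequence in (b) is a concatenation of blocks. Block $i$ consists of one short interval, $N-w_i$ intervals of length $\tau$, and one more short interval. The short intervals lie in $[\tau/20,\,2\tau/3]$, and $(w_i)$ is Sturmian of slope $\omega_0$. Different slopes give different gains.

*Proof:* Take $\ell_0=4\varepsilon_0$, so that $\varepsilon\le\varepsilon_0$. By (8) and Lemmas 5 and 6, for large $N$ the continuous function $\Gamma-\sigma$ is positive on the side $p=0$ of $\mathcal R_N$ and negative on the side $p=1$. By Lemmas 9 and 10, $\omega$ is continuous and takes the values $1$ and $0$ on the other two sides. The Poincaré–Miranda theorem gives a point with
$$\Gamma=\sigma,\qquad \omega=\omega_0.$$
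Fix this point and the corresponding $\tau<\tau_c$. By (14), every nonzero trajectory of the mode $\lambda_n$ satisfies
$$\ln\frac{|\eta_k|}{|\eta_0|}=-\frac{\kappa\delta^4}2\cdot\big(\text{deficit between }s_0\text{ and }s_k\big)+O(1), \tag{23}$$
where $O(1)$ is bounded in $k$. In particular, all trajectories of this mode are bounded.

*Part (b).* An extremal schedule is locally finite by Lemmas 4 and 9. Start it at $\xi_0$. By Lemmas 2, 9 and 10, it defines an admissible sequence of the stated form. Its deficit is zero, so by (23) the corresponding trajectory does not tend to zero. The initial states that reach consensus therefore form a proper subspace.

*Part (a).* Let $\Pi$ be the product of the matrices (3) over one period, for $\lambda=\lambda_n$. Its spectral radius is at most one by (23), and $0<\det\Pi<1$ by Lemma 1. If the spectral radius were one, $\Pi$ would thus have an eigenvalue $\pm1$.

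The phases of the trajectory starting at a corresponding eigenvector extend to a schedule with $X+kL=X$ for some $k\ge1$. By (14), its gain per period is $k\sigma=k\Gamma$, so it is extremal. Its sequence $(w_i)$ is periodic, which contradicts (21) because $\omega_0$ is irrational. Hence this mode decays exponentially.

The modes with $\lambda_n<\lambda<1$ decay by Lemma 1. For $\lambda=1$ we have $\dot z(t_k+T)=(1-F(T))\dot z(t_k)$, with $0<F(T)<1$ for $0<T\le T_k$. Under a periodic sequence, $\dot z$ therefore decays exponentially and $z$ converges exponentially. This proves exponential rendezvous.

*Identification of the margin.* Part (b) gives $\tau^*(d)\le\tau$. Suppose that a $\tau'$-admissible sequence with $\tau'<\tau$ does not give consensus. By Lemma 1 and (23), some trajectory of the mode $\lambda_n$ has finite total deficit. A limit of translates of its set of phases is then extremal. By Lemma 2, the lengths of its gaps are bounded away from one, which contradicts Lemma 4. Hence $\tau=\tau^*(d)$.

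It follows that $d$ determines $p$, and therefore $\omega_0$. $\square$

## V. Examples

**Two agents.** For two agents, and for every connected bipartite graph, $\lambda_n=-1$. Theorem 7 reads
$$\tau^*(d)=4d+\frac83d^3-\frac{1024\sqrt2}{\pi}\,d^4\,\Psi\Big(\frac{\pi}{4\sqrt2\,d}\Big)+o(d^4).$$
In the original time units the leading term is $4k_d/k_p$. The obstruction of Corollary 8 is thus already present on a single edge.

**Complete graphs.** Here $\lambda_n=-1/(n-1)$ and $\kappa=1/n$, so Theorem 11 applies for all large $n$. The function $\Psi$ is then nearly explicit:
$$\max_aB_\rho(a)-\frac1{12n}\le\Psi(\rho)\le\max_aB_\rho(a).$$
To see this, note that $-\varepsilon/6\le H_0-H_*\le0$. The upper bound follows by extending the patterns of a chain with unit gaps and summing (18). The lower bound follows from a chain with two short gaps per window. For instance, $\max_aB_\rho(a)$ is about $0.0197$ at $\rho=1/4$, and is at least $1/27\approx0.0370$ at $\rho=2/3$.

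**Almost all graphs.** A uniformly random graph on $n$ nodes is connected with probability tending to one, and $\max_{i\ge2}|\lambda_i|\to0$ in probability [23]. The proportion of graphs covered by Theorem 11 therefore tends to one.

## VI. Conclusions and future work

For small damping, Theorem 7 gives the limit of any improvement of the sampling bounds in [1], on every connected graph. The relative loss with respect to constant sampling is only of order $d^3$. Its oscillation nevertheless rules out every exact criterion definable in an o-minimal structure. When $\lambda_n$ is close to zero, checking all periodic sequences can also give the wrong answer at the margin itself.

The results are asymptotic, and they do not cover the gains $k_p=1$, $k_d=2$ simulated in [1]. The constants $\ell_0$ and $N_0$ are not explicit. Two questions remain open here.

— Does Theorem 11 hold for every connected graph, and in particular for two agents?

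— Do the gains with a non-periodic worst case form a set of measure zero?

## Appendix A

We prove Lemma 2. Write $T=u\tau$ and $d=\nu\tau$, and let (5) map $e^{\mathrm i\theta}$ to $\varrho e^{\mathrm i\theta'}$. All quantities below are analytic in $(\tau,\nu,u,\theta)$ near $\tau=0$, $\nu=\kappa/2$, $u\in[0,1]$, and their remainders are $\pi$-periodic in $\theta$. The estimates may therefore be differentiated in $u$ and $\theta$. A remainder that vanishes at $u=0$ and $u=1$ may be divided by $u(1-u)$.

*Coordinates.* By (4) and (5), $\alpha=1+\mathrm i\sqrt\mu\,\tau u+O(\tau^2)$ and $\beta=O(\tau^2)$. Hence
$$h=\frac{\theta'-\theta}\delta=u+O(\tau),\qquad \vartheta:=\frac{\theta+\theta'}2=\theta+O(\tau),\qquad \ln\varrho=O(\tau^2).$$
Moreover, $h=0$ at $u=0$ and $h=1$ at $u=1$. This proves the first assertion of the lemma. It also shows that $(h,\vartheta)$ are analytic coordinates in place of $(u,\theta)$, and that $u(1-u)=h(1-h)(1+O(\tau))$.

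The function $\ln\varrho-\frac h2\ln D(\tau)$ vanishes at $h=0$ and $h=1$. Thus
$$\ln\varrho-\frac h2\ln D(\tau)=\frac{\kappa\delta^2}2\,h(1-h)\,A(\tau,\nu,h,\vartheta)$$
with $A$ analytic. By (8), this is (9) with $Z=A/\delta^2$ and $\vartheta=\delta m$. It remains to show that
$$A=\mu\tau^2q(h)-(1+O(\tau))\sin^2\vartheta+O(\tau^3). \tag{24}$$

*Reduction to $D(\tau)=1$.* We have $\tau^{-2}\ln D(\tau)=\mu(\kappa/2-\nu)+O(\tau^2)$. The equation $D(\tau)=1$ therefore defines an analytic function $\nu_0(\tau)=\kappa/2+O(\tau^2)$. By (8), the parameters (7) satisfy $\nu-\nu_0(\tau)=O(\tau^3)$. Replacing $\nu$ by $\nu_0$ changes $A$ and its derivatives by $O(\tau^3)$. So it suffices to prove (24) when $\kappa F(\tau)=E(\tau)$.

*Computation.* From $\alpha e^{\mathrm i\theta}=\varrho e^{\mathrm i\theta'}-\beta e^{-\mathrm i\theta}$ and $|\alpha|^2-\beta^2=D$ we get $\varrho^2-2\varrho\beta\cos2\vartheta=D$. Equivalently,
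$$(\varrho-1)(\varrho+1-2\beta\cos2\vartheta)=D-1+2\beta\cos2\vartheta.$$
Hence
$$\ln\varrho=\big(1+O(\tau^2)\big)\Big[\frac{D-1}2+\beta-2\beta\sin^2\vartheta\Big]. \tag{25}$$
By (4) and (5),
$$\beta=\frac{\mu\kappa\tau^2}4\,u(1-u)\big(1+O(\tau^2)\big),\qquad 1-\frac1{\cosh\psi}=\frac{\mu\kappa^2\tau^2}8+O(\tau^4).$$
With $\varpi=\sqrt{1-d^2/4}$ we have $g(T)=e^{-dT/2}\sin(\varpi T)/\varpi$, so
$$\frac{E(T)}{g(T)}=\frac{2\varpi\sinh(dT/2)}{\sin\varpi T}=d\Big(1+\frac{T^2}6+O(\tau^4)\Big).$$
Since $\kappa r=E(\tau)/g(\tau)$, it follows that
$$\frac{D-1}2+\frac\beta{\cosh\psi}=\frac{\mu\,g(T)}2\Big(\frac{E(\tau)}{g(\tau)}-\frac{E(T)}{g(T)}\Big)=\frac{\mu\kappa\tau^4}{24}\,u(1-u)\big(1+u+O(\tau^2)\big).$$
Combining these formulas, and using $1/\mu=1-4\varepsilon$, gives
$$\frac{D-1}2+\beta=2\beta\Big[\frac{\tau^2(1+u)}{12}+\frac{\mu\kappa^2\tau^2}{16}+O(\tau^4)\Big]=2\beta\big[\mu\tau^2q(u)+O(\tau^4)\big].$$
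Insert this in (25). Since $2\beta=\frac12\kappa\delta^2h(1-h)(1+O(\tau))$ and $q(u)=q(h)+O(\tau)$, we obtain (24). Dividing by $\delta^2=\mu\tau^2(1+O(\tau^2))$ gives (10). $\square$
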